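\documentclass[11pt,reqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}
\def\ep{\varepsilon}
\newcommand{\bJ}{\mathbf J}\newcommand{\bS}{\mathbb S}
\newcommand{\al}{\alpha}\newcommand{\be}{\beta}\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}\newcommand{\si}{\sigma}\newcommand{\lam}{\lambda}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Hitting times in the spherical Sherrington--Kirkpatrick model at every temperature: limit laws and a threshold for the extreme eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Langevin dynamics on the unit sphere for the quadratic form of a real $N\times N$ Wigner matrix, started from a uniform point. The off-diagonal entries are assumed to satisfy the Lee--Yin condition $s^4\P(|Z_{12}|\ge s)\to0$. For every fixed inverse temperature $\be\in(0,\infty]$ and level $\ep\in(0,1)$, we find the asymptotics of the first time $T_\ep$ at which the overlap with the bottom eigenvector reaches $\ep$. Let $q=(1-1/(2\be))_+$. If $\ep^2<q$, then $T_\ep/N^{2/3}$ has a limit law given by the Airy point process and independent Gaussian weights. If $\ep^2=q$, then $T_\ep/(N^{2/3}\log N)$ converges in law to the reciprocal of twelve times the first Airy gap. If $\ep^2>q$, then $N^{-1}\log T_\ep$ converges to an explicit positive constant. At zero temperature, the tail condition is necessary for the scale $N^{2/3}$.
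\end{abstract}

\section{Introduction}

The spherical Sherrington--Kirkpatrick (SSK) model \cite{KTJ} is a mean-field spin glass with continuous spins. On the unit sphere $\bS^{N-1}$ its Hamiltonian is
\[
H_\bJ(x)=x^T\bJ x,
\]
where $\bJ$ is a normalized Wigner matrix (Definition \ref{def:wigner}). Its ground states are the two unit eigenvectors $\pm v_1$ of the smallest eigenvalue. The time that the dynamics needs to approach them is therefore both a relaxation time of a spin glass and the average-case running time of an eigenvector algorithm.

At low temperature the dynamics ages. Cugliandolo and Dean \cite{CD} solved the limit $N\to\infty$ by reducing the spherical constraint to a linear Volterra equation, and Ben Arous, Dembo and Guionnet \cite{BDG} proved aging for a soft version of the constraint. In these works time stays fixed as $N\to\infty$, so the overlap with $v_1$ from a random start stays negligible. For finite $N$ at zero temperature, Fyodorov, Perret and Schehr \cite{FPS} found a crossover at times of order $N^{2/3}$; see also \cite{BPCS}.

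On the algorithmic side, Deift and Trogdon \cite{DT} proved limit laws for halting times of eigenvalue algorithms on sample covariance matrices. Zhang \cite{Zh} recently described the best overlap obtainable by applying a polynomial in a GOE matrix to a Gaussian vector, in terms of the Airy point process and independent $\chi^2$ weights. These algorithms have no thermal noise. At positive temperature, Gheissari, Grant and Yu \cite{GGY} obtained mixing times and a metastability rate for matrices with a large spike, where the spectral gap is of order one.

The closest result to ours is due to Yu \cite[Theorem 3.3]{Yu}. Let $T_\ep$ be the first time at which the overlap with $v_1$ reaches $\ep$ in absolute value. For gradient descent, that is, at zero temperature, and for entries with finite fourth moments, Yu showed that
\begin{equation}\label{eq:yu}
C_1N^{2/3}<T_\ep<C_2N^{2/3}\log(C_3N)
\end{equation}
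with probability at least $1-\de$, for constants depending on $\de$ and $\ep$.

In this paper we determine the asymptotics of $T_\ep$ for every fixed temperature and every fixed $\ep\in(0,1)$, under the weaker tail condition \eqref{eq:LY} of Lee and Yin (Theorem \ref{thm:main}). There are three regimes, separated by the Edwards--Anderson parameter $q$. For $\ep^2<q$, which includes all of zero temperature, the logarithm in \eqref{eq:yu} is absent and $T_\ep/N^{2/3}$ has an explicit limit law. The scale $N^{2/3}\log N$ occurs exactly at $\ep^2=q$. For $\ep^2>q$ the time is exponential, with an explicit rate. The first regime follows from a scaling limit for the low-temperature trajectory at times of order $N^{2/3}$ (Theorem \ref{thm:path}). These results are proved in Section \ref{sec:dyn}.

At positive temperature the overlaps have no closed formula. We write the dynamics as the projection of a process whose squared norm solves an exact stochastic renewal equation. This is a finite-$N$ counterpart of the Volterra equation in \cite{CD,BDG}. Section \ref{sec:edge} proves the spectral estimates that it requires, and shows that at zero temperature the tail condition cannot be weakened. We do not consider the power iteration or the soft-constraint dynamics also studied in \cite{Yu}.

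\paragraph{Notation:} Constants $C,c>0$ do not depend on $N$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Rightarrow$ for convergence in law. The symbols $O_\P$ and $o_\P$ refer to tightness and convergence in probability. Convolution on $[0,\infty)$ is denoted by $*$. The semicircle law on $[-2,2]$ is $\mu_{sc}$; it satisfies $\int(x+2)^{-1}d\mu_{sc}(x)=1$.

\begin{defn}\label{def:wigner}
A \textbf{normalized Wigner matrix} is a real symmetric matrix $\bJ=(Z_{ij}/\sqrt N)_{i,j\le N}$ with independent centered entries $Z_{ij}$, $i\le j$. The off-diagonal entries share a law of variance one, and the diagonal entries share a law of finite variance. Neither law depends on $N$. We denote the eigenvalues by $\lam_1\le\dots\le\lam_N$ and orthonormal eigenvectors by $v_1,\dots,v_N$.
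\end{defn}

\section{Langevin dynamics in the spherical SK model: hitting time analysis}\label{sec:dyn}

\subsection{Main results}

For $\be\in(0,\infty]$, let $X_t$ be the diffusion on $\bS^{N-1}$ with generator
\begin{equation}\label{eq:gen}
\frac1{\be N}\Delta_{\bS^{N-1}}-\nabla_{\bS^{N-1}}H_\bJ\cdot\nabla_{\bS^{N-1}} .
\end{equation}
Unless stated otherwise, $X_0$ is uniform and independent of $\bJ$. For $\be=\infty$ this is the gradient descent of \cite[Section 3]{Yu}. For $\be<\infty$ it is reversible with respect to the Gibbs measure $\pi(dx)\propto e^{-\be NH_\bJ(x)}dx$. Set
\[
h_i(t)=v_i\cdot X_t,\qquad T_\ep=\inf\{t\ge0:|h_1(t)|\ge\ep\},\qquad \theta=\frac1{2\be},\qquad q=(1-\theta)_+ .
\]
Our assumption on the entries is
\begin{equation}\label{eq:LY}
\lim_{s\to\infty}s^4\,\P(|Z_{12}|\ge s)=0 .
\end{equation}
It holds whenever $\E Z_{12}^4<\infty$.

\begin{thm}[{\cite[Theorem 1.2]{LY}}]\label{thm:LY}
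Under \eqref{eq:LY}, for every fixed $K$ the vector $(N^{2/3}(\lam_i+2))_{i\le K}$ has the same limit law as for the GOE. The same holds at the upper edge.
\end{thm}

Denote the limit by $a_1<a_2<\cdots$. This is the reflected Airy$_1$ point process. Almost surely its points are distinct and $a_i/i^{2/3}$ tends to a positive constant \cite{RRV,Vi}. Put $\ga_i=a_i-a_1$. Let $g_1,g_2,\dots$ be independent standard Gaussians, independent of $(a_i)$, and define
\[
\Sigma(\tau)=\sum_{i\ge1}g_i^2e^{-4\ga_i\tau},\qquad\tau>0 .
\]
Almost surely, $\Sigma$ is continuous and decreases strictly from $\infty$ to $g_1^2$.

\begin{thm}\label{thm:main}
Let $\bJ$ be a normalized Wigner matrix satisfying \eqref{eq:LY}. Fix $\be\in(0,\infty]$ and $\ep\in(0,1)$, and let $N\to\infty$.
\begin{enumerate}[(i)]
\item If $\ep^2<q$, then $T_\ep/N^{2/3}\Rightarrow\tau_\ep$, where $\tau_\ep\in(0,\infty)$ is the unique solution of
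\[
\Sigma(\tau_\ep)=q\,g_1^2/\ep^2 .
\]
\item If $\ep^2=q$, then $12(\lam_2-\lam_1)T_\ep/\log N\to1$ in probability. Consequently
\[
\frac{T_\ep}{N^{2/3}\log N}\Rightarrow\frac1{12\ga_2}.
\]
\item If $\ep^2>q$, then in probability
\[
\frac1N\log T_\ep\to I(\ep):=\int_q^{\ep^2}\frac{(1-2\be(1-u))^2}{2(1-u)}\,du>0 .
\]
\end{enumerate}
\end{thm}

Part (i) is a consequence of our second result.

\begin{thm}\label{thm:path}
Assume \eqref{eq:LY} and fix $\be\in(\frac12,\infty]$. For every $K$, in $C([0,\infty),\R^K)$ with locally uniform convergence,
\begin{equation}\label{eq:path}
\big(h_i(\tau N^{2/3})\big)_{i\le K}\Rightarrow\Big(\sqrt q\,\frac{g_ie^{-2\ga_i\tau}}{\sqrt{\Sigma(\tau)}}\Big)_{i\le K},
\end{equation}
where the limit is $0$ at $\tau=0$. Jointly, $\sqrt N h_i(0)\Rightarrow g_i^0$. The pairs $(g_i^0,g_i)$ are independent of each other and of $(a_i)$, and each consists of two jointly Gaussian standard variables with correlation $\sqrt q$.
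\end{thm}

On this time scale the noise thus has two effects. It multiplies the zero-temperature trajectory by $\sqrt q$, and it partly resamples the initial condition. The second effect governs which ground state is selected.

\begin{corollary}\label{cor:sign}
In the setting of Theorem \ref{thm:main}(i),
\[
\P\big(h_1(0)h_1(T_\ep)>0\big)\to\frac12+\frac1\pi\arcsin\sqrt q .
\]
\end{corollary}

\begin{remark}
The law of $\tau_\ep$ depends on $(\be,\ep)$ only through $\ep^2/q$. At $\be=\infty$, condition \eqref{eq:LY} is also necessary for Theorem \ref{thm:main}(i); see Theorem \ref{thm:nec}.
\end{remark}

\subsection{A renewal equation for the dynamics}

Write $n=N^{2/3}$. By rotation invariance, the conditional law of the overlaps given $\bJ$ depends only on the spectrum. We therefore work in the eigenbasis, so that $x_i=v_i\cdot x$. It suffices to prove the results for deterministic spectra with the following properties.
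\begin{enumerate}[(S1)]
\item $\frac1N\sum_i\de_{\lam_i}\to\mu_{sc}$ weakly, $\lam_1\to-2$ and $\lam_N\to2$.
\item $n(\lam_i-\lam_1)\to\ga_i$ for each $i$, where $0=\ga_1<\ga_2<\cdots$ and $\ga_i/i^{2/3}$ has a positive limit.
\item $\frac1N\sum_{i\ge2}(\lam_i-\lam_1)^{-1}=1+O(N^{-1/3})$ and $\sum_{i\ge2}(\lam_i-\lam_1)^{-2}=O(N^{4/3})$.
\end{enumerate}
Indeed, use Wigner's theorem, Theorem \ref{thm:LY}, and the tightness proved in Theorem \ref{thm:edge} below. By Skorokhod representation, every subsequence has a further subsequence along which the spectra can be coupled so that (S1)--(S3) hold almost surely. Bounded convergence then gives the averaged statements. For the rest of this section we fix such spectra.

Let $\al_i=4(\lam_i-\lam_1)$ and $\si^2=2/(\be N)=4\theta/N$. With independent Brownian motions $W_i$, define $Y$ by
\begin{equation}\label{eq:Y}
dY_i=-\tfrac12\al_iY_i\,dt+\si\sqrt{R_t}\,dW_i,\qquad R_t=|Y(t)|^2,\qquad Y(0)=X_0 .
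\end{equation}
The coefficients are Lipschitz and homogeneous of degree one. The process never vanishes, since $\log R_t$ has bounded drift and diffusion coefficients. Its generator acts as \eqref{eq:gen} on functions homogeneous of degree zero. Hence we may take $X_t=Y(t)/|Y(t)|$. We write $\P_x$ for the law with $Y(0)=x\in\bS^{N-1}$.

It\^o's formula gives
\begin{equation}\label{eq:Yi}
\begin{gathered}
Y_i(t)^2=e^{-\al_it}Y_i(0)^2+\si^2\int_0^te^{-\al_i(t-s)}R_s\,ds+M_i(t),\\
M_i(t)=2\si\int_0^te^{-\al_i(t-s)}\sqrt{R_s}\,Y_i(s)\,dW_i(s).
\end{gathered}
\end{equation}
Summing over $i$, we get the renewal equation
\begin{equation}\label{eq:ren}
R=F+k*R+M,
\end{equation}
where
\[
F(t)=\sum_ie^{-\al_it}Y_i(0)^2,\qquad M=\sum_iM_i,\qquad k=4\theta\kappa,\qquad\kappa(t)=\frac1N\sum_ie^{-\al_it}.
\]
By (S1), $\lim_{L\to\infty}\lim_N\int_0^L\kappa=\frac14$. By (S3), $\int_0^t\kappa\le t/N+\frac14+o(1)$. Therefore
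\begin{equation}\label{eq:mass}
\int_0^t\kappa\to\frac14,\qquad\int_0^tk\to\theta\qquad\text{whenever }t=t(N)\to\infty,\ t\le N^{3/4}.
\end{equation}

\begin{lemma}\label{lem:mom}
Suppose either that $\theta<1$ and $t_N=N^{3/4}$, or that $\theta<\infty$ and $t_N$ is constant. The following hold under $\P_x$, uniformly in $x$.
\begin{enumerate}[(a)]
\item For each $p\ge2$, each $i\ge2$ and $0\le s\le t\le t_N$,
\[
\|R_t\|_p\le C_p,\qquad\|Y_i(t)^2\|_p\le C_p\Big(x_i^2e^{-\al_it}+\frac1{N\al_i}\Big),
\]
\[
\|M(t)\|_p\le C_p\sqrt{t/N},\qquad\Big\|\sup_{s\le u\le t}|Y_1(u)^2-Y_1(s)^2|\Big\|_p\le C_p\sqrt{(t-s)/N}.
\]
\item For every $D>0$, with probability $1-O(N^{-D})$ we have, for all $s,t\le t_N$,
\begin{gather*}
|M(t)|+|Y_1(t)^2-x_1^2|\le N^{-1/10},\\
|R_t-R_s|+|Y_1(t)^2-Y_1(s)^2|\le N^{-1/2}\quad\text{if }|t-s|\le1/N .
\end{gather*}
\end{enumerate}
These bounds remain true if the $\al_i$, $i\ge2$, are replaced by larger, uniformly bounded numbers.
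\end{lemma}

\begin{proof}
Fix $t$ and let $S_s=\sum_ie^{-\al_i(t-s)}Y_i(s)^2$ for $s\le t$. The drift of $S$ is $k(t-s)R_s$, and $d\langle S\rangle_s\le4\si^2R_sS_s\,ds$. By It\^o's formula and H\"older's inequality,
\[
\frac d{ds}\E S_s^p\le p\big(k(t-s)+2p\si^2\big)\|S_s\|_p^{p-1}\|R_s\|_p .
\]
Since $S_0\le1$ and $S_t=R_t$, it follows that
\[
\|R_t\|_p\le1+\int_0^t\big(k(t-s)+2p\si^2\big)\|R_s\|_p\,ds .
\]
In the first case the kernel has mass at most $\theta+o(1)<1$ on $[0,t_N]$. In the second case it is bounded, and Gronwall's inequality applies. This bounds $\|R_t\|_p$. The other bounds in (a) follow from the Burkholder--Davis--Gundy (BDG) inequality, applied to \eqref{eq:Yi} and to
\[
Y_i(t)=e^{-\al_it/2}x_i+\si\int_0^te^{-\al_i(t-s)/2}\sqrt{R_s}\,dW_i(s).
\]

The drift of $R$ is bounded by $CR$, and $d\langle R\rangle=4\si^2R^2dt$. So on each interval of length $1/N$, the oscillations of $R$ and $Y_1^2$ have $L^p$ norm $O(1/N)$. Apply Markov's inequality with large $p$ and a union bound over the grid $N^{-1}\mathbb Z$. Since $\sqrt{t_N/N}\le N^{-1/8}$, this proves the claims on $R$ and $Y_1^2$. It also gives $\sup R\le N^{1/10}$, and $|M|\le\frac14N^{-1/10}$ on the grid. Between grid points use $M=R-F-k*R$, together with $|F'|\le C$ and $|(k*R)'|\le2k(0)\sup R$.

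Increasing the $\al_i$ decreases $k$, so the same proof gives the last assertion.
\end{proof}

We also need a crude bound for short times. By \eqref{eq:gen}, $dh_i=b_i(t)h_i\,dt+dm_i$, where $|b_i|\le C$ and $m_i$ is a martingale with $d\langle m_i\rangle\le\si^2dt$. Put $s_N=\log\log N$. For the uniform start, Gronwall's and Doob's inequalities give
\begin{equation}\label{eq:short}
\sup_{t\le s_N}|h_i(t)|\le e^{Cs_N}\Big(|h_i(0)|+\sup_{t\le s_N}|m_i(t)|\Big)=o_\P(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:path}, Theorem \ref{thm:main}(i) and Corollary \ref{cor:sign}}

Here $\theta<1$, $t_N=N^{3/4}$, and $X_0$ is uniform. Let $U=\sum_{j\ge0}k^{*j}$ be the renewal measure, with $k^{*0}=\de_0$. Then \eqref{eq:ren} reads $R=U*(F+M)$. For $j\ge1$ we have $(\int_0^{t/j}k)^j\le\int_0^tk^{*j}\le(\int_0^tk)^j$. So \eqref{eq:mass} and dominated convergence give
\begin{equation}\label{eq:U}
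U([0,t])\to1/q\qquad\text{whenever }t=t(N)\to\infty,\ t\le t_N .
\end{equation}

The next lemma is a version, uniform in $N$, of a familiar estimate for defective renewal equations with heavy-tailed kernels; compare \cite{CNW}.

\begin{lemma}\label{lem:ren}
Let $r(t)=\E R_t$. Then:
\begin{enumerate}[(a)]
\item $\int_{s_N}^{t_N}r\to0$;
\item $Nr(\de n)=O(1)$ for each fixed $\de>0$;
\item $\int_0^{s_N}R_t\,dt\to1/(4q)$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(t)=\frac1N\sum_i(1+\al_it)^{-2}$. This function is nonincreasing, and it satisfies
\[
\kappa\le2w,\qquad w(t)\ge c(1+t)^{-2},\qquad w(ut)\le u^{-2}w(t)\quad(0<u\le1).
\]
By (S3), $Nw(\de n)=O(1)$. Moreover,
\[
\int_L^{t_N}w\le\frac{t_N}N+\frac1N\sum_{i\ge2}\Big(\frac1{\al_i}-\frac L{1+L\al_i}\Big)\xrightarrow[N\to\infty]{}\frac14-\int\frac{L\,d\mu_{sc}(x)}{1+4L(x+2)},
\]
and the right side tends to $0$ as $L\to\infty$. So (a) and (b) follow once we show $r\le Cw$ on $[0,t_N]$.

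Taking expectations in \eqref{eq:ren} gives $r=\kappa+k*r$. Fix $\theta'\in(\theta,1)$ and let $A=\sup_{t\le t_N}r(t)/w(t)$. For $2L\le t\le t_N$, split $\int_0^tk(s)r(t-s)\,ds$ at $s=L$ and $s=t-L$. On the middle interval use $w(s)w(t-s)\le4w(t)w(\min(s,t-s))$. On the last interval use $r\le C$. For large $N$ we obtain
\[
\frac{r(t)}{w(t)}\le2+\frac{\theta'A}{(1-L/t)^2}+CA\int_L^{t_N}w+CL .
\]
Choose $L$ and then $t_1\ge2L$ so that, for $t\ge t_1$ and large $N$, the total coefficient of $A$ is at most $(1+\theta')/2$. For $t\le t_1$ the ratio $r/w$ is bounded by a constant. Hence $A\le C$.

For (c), note that $\operatorname{Var}F(t)\le2/N$ for a uniform start. Since $R-r=U*(F-\kappa+M)$, Lemma \ref{lem:mom}(a) gives $\sup_{t\le s_N}\E|R_t-r(t)|\le C\sqrt{s_N/N}$. Finally,
\[
U([0,s_N/2])\int_0^{s_N/2}\kappa\le\int_0^{s_N}r\le U([0,s_N])\int_0^{s_N}\kappa,
\]
and both bounds tend to $1/(4q)$ by \eqref{eq:mass} and \eqref{eq:U}.
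\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Fix $0<2\de<S$.

\emph{1. The slow modes.} Define the martingales
\[
\widehat Y_i(t)=\sqrt N\,e^{\al_it/2}Y_i(t)=\sqrt Nh_i(0)+2\sqrt\theta\int_0^te^{\al_is/2}\sqrt{R_s}\,dW_i(s).
\]
They are orthogonal. For fixed $i$ we have $\al_i=O(1/n)$, so Lemma \ref{lem:ren}(c) gives $\langle\widehat Y_i\rangle_{s_N}\to\theta/q$ in probability.

Apply the Dambis--Dubins--Schwarz theorem to finite linear combinations of these martingales. The resulting Brownian motion is independent of $X_0$. Hence, jointly for finitely many $i$,
\begin{equation}\label{eq:clt}
\big(\sqrt Nh_i(0),\widehat Y_i(s_N)\big)\Rightarrow\big(g_i^0,\;g_i^0+\sqrt{\theta/q}\,g_i'\big)=\big(g_i^0,\;g_i/\sqrt q\big).
\end{equation}
Here all $g_i^0,g_i'$ are independent standard Gaussians, and $g_i=\sqrt q\,g_i^0+\sqrt{1-q}\,g_i'$. By Doob's inequality and Lemma \ref{lem:ren}(a),
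\begin{equation}\label{eq:freeze}
\E\sup_{s_N\le t\le Sn}|\widehat Y_i(t)-\widehat Y_i(s_N)|^2\le Ce^{\al_iSn}\int_{s_N}^{t_N}r\to0 .
\end{equation}

\emph{2. The norm.} Restart the process at time $\de n$. By the Markov property and homogeneity,
\[
R_{\de n+u}=U*(\widetilde F+\widetilde M)(u),\qquad\widetilde F(u)=\sum_ie^{-\al_iu}Y_i(\de n)^2 .
\]
By Lemma \ref{lem:mom}(b), $\sup_{u\le Sn}|\widetilde M(u)|\le N^{-1/10}R_{\de n}$ with probability tending to one. Also $\widetilde F\le R_{\de n}$ and $|\widetilde F'(u)|\le R_{\de n}/u$. By \eqref{eq:U}, $U([0,\sqrt n])\to1/q$ and $U((\sqrt n,t_N])\to0$. Thus
\[
\sup_{\de n\le u\le Sn}\big|R_{\de n+u}-\widetilde F(u)/q\big|=o_\P(1)R_{\de n}.
\]
For any fixed $K'$, it follows that
\[
\sup_{2\de\le\tau\le S}\Big|NR_{\tau n}-\frac1q\sum_{i\le K'}\widehat Y_i(\de n)^2e^{-\al_in\tau}\Big|\le\Big(\frac{e^{-\al_{K'}\de n}}q+o_\P(1)\Big)NR_{\de n}.
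\]
The variables $NR_{\de n}$ are tight by Lemma \ref{lem:ren}(b). Let $N\to\infty$ and then $K'\to\infty$. We get $NR_{\tau n}\Rightarrow\Sigma(\tau)/q^2$ in $C([2\de,S])$, jointly with \eqref{eq:clt}. Since
\[
h_i(t)=\frac{e^{-\al_it/2}\,\widehat Y_i(t)}{\sqrt{NR_t}},
\]
this proves \eqref{eq:path} on $[2\de,S]$.

\emph{3. Early times.} For fixed $i$ and $K'$, \eqref{eq:clt} and \eqref{eq:freeze} give
\[
\sup_{s_N\le t\le2\de n}h_i(t)^2\le\sup_{s_N\le t\le2\de n}\frac{\widehat Y_i(t)^2}{\sum_{j\le K'}e^{-2\de n\al_j}\widehat Y_j(t)^2}\Rightarrow\frac{g_i^2}{\sum_{j\le K'}e^{-8\de\ga_j}g_j^2}.
\]
The limit tends to zero as $\de\to0$ and then $K'\to\infty$. Together with \eqref{eq:short}, this extends the convergence to $[0,S]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Corollary \ref{cor:sign}]
The limit of $h_1(\tau n)^2$ is $qg_1^2/\Sigma(\tau)$. It is continuous and increases strictly from $0$ to $q$. The first passage time of a level $\ep^2<q$ is continuous at every such path, which proves (i). The probability in the corollary converges to $\P(g_1^0g_1>0)$, and the Gaussian orthant formula gives its value.
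\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Here $0<\theta<1$ and $\ep^2=q=1-\theta$. Write $T=T_\ep$ and
\[
t_*=\frac{\log N}{3\al_2}=\frac{\log N}{12(\lam_2-\lam_1)} .
\]
Then $t_*$ is of order $n\log N$, so Lemma \ref{lem:mom} applies up to time $2t_*$. Before time $T$ we have $R_t\ge Y_1(t)^2/q$. The lower bound on $T$ comes from inserting this inequality in the renewal equation.

\begin{lemma}\label{lem:low}
Fix $c_0,\de\in(0,1)$. Then $\P_x(n\le T\le(1-\de)t_*)\to0$, uniformly over $x$ with $x_2^2\ge c_0$.
\end{lemma}

\begin{proof}
Let $k_0(t)=\si^2\sum_{i\ge2}e^{-\al_it}$. Sum \eqref{eq:Yi} over $i\ge2$, and use $1/q-1=\theta/q$. For $t\le T$ this gives
\begin{equation}\label{eq:low}
R_t-Y_1(t)^2/q\ge c_0e^{-\al_2t}+\mathcal E(t),
\end{equation}
where
\[
\mathcal E(t)=\sum_{i\ge2}M_i(t)+\frac1q\int_0^tk_0(t-s)\big(Y_1(s)^2-Y_1(t)^2\big)ds+\frac{Y_1(t)^2}q\Big(\int_0^tk_0-\theta\Big).
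\]

We bound the three terms for deterministic $t\in[n/2,t_*]$. By BDG, Lemma \ref{lem:mom}(a), (S2) and (S3),
\begin{align*}
\Big\|\sum_{i\ge2}M_i(t)\Big\|_p^2&\le\frac CN\sum_{i\ge2}\int_0^te^{-2\al_i(t-s)}\Big(x_i^2e^{-\al_is}+\frac1{N\al_i}\Big)ds\\
&\le\frac CN\sum_{i\ge2}\Big(\frac{x_i^2e^{-\al_it}}{\al_i}+\frac1{N\al_i^2}\Big)\le C\big(N^{-1/3}e^{-\al_2t}+N^{-2/3}\big).
\end{align*}
By the Cauchy--Schwarz inequality and (S3), the second term has $L^p$ norm at most
\[
C\int_0^\infty k_0(s)\sqrt{s/N}\,ds\le CN^{-3/2}\sum_{i\ge2}\al_i^{-3/2}\le CN^{-1/3}.
\]
The third term has $L^p$ norm $O(N^{-1/3})$. Indeed, $\int_0^\infty k_0=\theta+O(N^{-1/3})$, and $\int_t^\infty k_0\le\si^2t^{-1}\sum_{i\ge2}\al_i^{-2}=O(N^{-1/3})$.

For $t\le(1-\de)t_*$ we have $e^{\al_2t}\le N^{(1-\de)/3}$. Hence $\|\mathcal E(t)\|_p\le C_pN^{-\de/6}e^{-\al_2t}$. Take $p$ large. With probability tending to one, $|\mathcal E(t)|\le\frac12c_0e^{-\al_2t}$ at every point of $N^{-1}\mathbb Z\cap[n/2,(1-\de)t_*]$.

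Suppose that this event and the event of Lemma \ref{lem:mom}(b) hold, and that $n\le T\le(1-\de)t_*$. Let $t$ be the last grid point not exceeding $T$. The left side of \eqref{eq:low} vanishes at $T$, so it is $O(N^{-1/2})$ at $t$. The right side is at least $\frac12c_0N^{-1/3}$. This is impossible for large $N$.
\end{proof}

For the upper bound, the overlap must cross $\sqrt q$ through a fluctuation of order $N^{-1/3}$. We produce one by a change of drift of bounded entropy. Define
\[
\mathcal G_B=\Big\{x\in\bS^{N-1}:\ x_1^2\ge1/B,\ \ \sum_{i\ge2}x_i^2/\al_i\le BN^{1/3}\Big\}.
\]

\begin{lemma}\label{lem:tilt}
For each $B>1$ there is $p_B>0$ such that $\P_x(T\le8B^2n)\ge p_B$ for all $x\in\mathcal G_B$ and all large $N$.
\end{lemma}

\begin{proof}
For $i\ge2$ put $\tilde\al_i=\max(\al_i,\Lambda/n)$. By (S3),
\[
\tilde\theta:=\si^2\sum_{i\ge2}\frac1{\tilde\al_i}=\theta+O(N^{-1/3})-4\theta N^{-1/3}\sum_{i\ge2}\Big(\frac1{n\al_i}-\frac1\Lambda\Big)_+,
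\]
where the error term does not depend on $\Lambda$. By (S2), $\sum_{i\ge2}1/\ga_i=\infty$. We can therefore fix $\Lambda$ such that $\tilde\theta\le\theta-N^{-1/3}$ for large $N$. The set $\mathcal I=\{i\ge2:\tilde\al_i\ne\al_i\}$ has bounded size, again by (S2).

Let $\widetilde\P$ be the law of \eqref{eq:Y} started at $x$, with $\tilde\al_i$ in place of $\al_i$ for $i\ge2$. Set
\[
\zeta=\min\big(T,\ 8B^2n,\ \inf\{t:Y_1(t)^2\le1/(2B)\}\big).
\]
Under $\widetilde\P$ and before time $\zeta$, the nonnegative process $\sum_{i\ge2}Y_i^2/\tilde\al_i$ has drift
\[
Y_1^2-(1-\tilde\theta)R\le(\tilde\theta-\theta)R\le-\frac{N^{-1/3}}{2B}.
\]
Its initial value is at most $BN^{1/3}$. Optional stopping gives $\widetilde\E\zeta\le2B^2n$, and so $\widetilde\P(\zeta=8B^2n)\le\frac14$. By Lemma \ref{lem:mom}(b), the third time in the definition of $\zeta$ exceeds $8B^2n$ with $\widetilde\P$-probability tending to one. Hence $\widetilde\P(\zeta=T)\ge\frac12$.

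The change of drift divided by $\si\sqrt R$ is bounded for each $N$, so Girsanov's theorem applies. The relative entropy of $\widetilde\P$ with respect to $\P_x$ up to time $\zeta$ is
\[
\mathcal H=\widetilde\E\int_0^\zeta\frac{\sum_{i\in\mathcal I}(\tilde\al_i-\al_i)^2Y_i^2}{8\si^2R}\,dt\le\frac{CN}{n^2}\int_0^{8B^2n}\sum_{i\in\mathcal I}\widetilde\E Y_i(t)^2\,dt .
\]
For $i\in\mathcal I$ we have $x_i^2\le\al_iBN^{1/3}\le\Lambda BN^{-1/3}$. Lemma \ref{lem:mom}(a) then gives $\widetilde\E Y_i(t)^2\le CN^{-1/3}$, so $\mathcal H\le C$.

The entropy inequality states that $\widetilde\P(E)\log(1/\P_x(E))\le\mathcal H+\log2$ for events $E$ determined by time $\zeta$. Taking $E=\{\zeta=T\}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By Theorem \ref{thm:path}, $\P(T\le2n)\to0$. Also, $\min(h_1(n)^2,h_2(n)^2)$ converges in law to a positive variable. The Markov property at time $n$ and Lemma \ref{lem:low} give $\P(T\le(1-\de)t_*)\to0$ for every $\de>0$.

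For the upper bound, the same observation lets us start at a point $x$ with $x_1^2\ge c_0$. For $t\in[t_*,2t_*]$, Lemma \ref{lem:mom}(a) gives $\E_xR_t\le C$ and
\[
\E_x\sum_{i\ge2}\frac{Y_i(t)^2}{\al_i}\le C\Big(\frac{e^{-\al_2t}}{\al_2}+\frac1N\sum_{i\ge2}\al_i^{-2}\Big)\le CN^{1/3}.
\]
Moreover $R_t\ge Y_1(t)^2\ge c_0/2$ with probability tending to one. So for each $\de>0$ there is $B$ such that $\P_x(X_t\in\mathcal G_B)\ge1-\de$ for all these $t$ and all large $N$.

Fix an integer $\ell$ and put $u_j=t_*+8B^2nj$ for $0\le j\le\ell$. By Lemma \ref{lem:tilt}, for $j<\ell$,
\[
\P_x(u_j<T\le u_{j+1})\ge p_B\,\P_x(T>u_j,\ X_{u_j}\in\mathcal G_B)\ge p_B\big(\P_x(T>u_\ell)-\de\big).
\]
Summing over $j$ yields $\P_x(T>u_\ell)\le\de+1/(\ell p_B)$. Hence $T\le t_*+O_\P(n)$, and $T/t_*\to1$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii)}

Here $\be<\infty$ and $\ep^2>q$. We show that the dynamics equilibrates before it reaches the level $\ep$, and then compute the hitting time in equilibrium.

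\begin{lemma}\label{lem:nohit}
For the uniform start, $\P(T_\ep\le N^6)\to0$.
\end{lemma}

\begin{proof}
Since $\ep^2+\theta>1$, we can choose $\theta'>1-\ep^2$ and an integer $L$ such that $\int_0^Lk\ge\theta'$ for large $N$. Start at any $x$, and work on the event of Lemma \ref{lem:mom}(b) with $t_N=L+1$. Suppose that $T=T_\ep\in[L,L+1]$.

For $s\le T$ we have $\ep^2R_s\ge Y_1(s)^2=x_1^2+o(1)$, with equality at $s=T$. By \eqref{eq:ren}, $R_T\ge F(T)-o(1)\ge c$. Hence $x_1^2$ is bounded below by a positive constant. On the other hand, \eqref{eq:ren} and $F\ge x_1^2$ give
\[
x_1^2+o(1)=\ep^2R_T\ge(\ep^2+\theta')x_1^2-o(1).
\]
This is a contradiction for large $N$. Thus $\sup_x\P_x(L\le T_\ep\le L+1)=O(N^{-7})$.

Now use the Markov property at integer times and a union bound. The interval $[0,L]$ is covered by \eqref{eq:short}.
\end{proof}

The reflection $x_1\mapsto-x_1$ removes the bottleneck between the two ground states. This idea is used for spiked matrices in \cite{GGY}. For our purpose a crude polynomial bound is enough.

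\begin{lemma}\label{lem:gap}
On functions even in $x_1$, the generator \eqref{eq:gen} has spectral gap at least $cN^{-4}$.
\end{lemma}

\begin{proof}
It suffices to work on the hemisphere $\{x_1\ge0\}$. Let $\rho=1-1/N$. For $0\le\phi\le\pi/2$ and $\omega\in\bS^{N-2}$, define
\[
\Psi(\cos\phi,\sin\phi\;\omega)=\sin(\rho\phi)\,\omega .
\]
This is a diffeomorphism onto a Euclidean ball $\mathbb B\subset\R^{N-1}$ of radius less than one. Its differential stretches the meridian by $\rho\cos(\rho\phi)\in[c/N,1]$. It stretches the other $N-2$ directions by $\sin(\rho\phi)/\sin\phi\in[\rho,1]$. Thus its Jacobian lies in $[c/N,1]$, and $\|D\Psi^{-1}\|\le CN$. Also $|\Psi(x)-(x_2,\dots,x_N)|\le C/N$.

Let $\nu$ be the probability measure on $\mathbb B$ with density proportional to
\[
\exp\Big(-\tfrac12|y|^2-\be N\sum_{i\ge2}(\lam_i-\lam_1)y_i^2\Big).
\]
The image of $\pi(\cdot\mid x_1\ge0)$ under $\Psi$ has a density with respect to $\nu$ whose maximum is at most $CN$ times its minimum. By the Brascamp--Lieb inequality \cite{BL}, $\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$. Comparing densities and gradients gives
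\[
\operatorname{Var}_\pi f\le CN^3\int|\nabla_{\bS^{N-1}}f|^2d\pi
\]
for $f$ even in $x_1$. The Dirichlet form of \eqref{eq:gen} is $(\be N)^{-1}\int|\nabla_{\bS^{N-1}}f|^2d\pi$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:ldp}
For $\ep\in(\sqrt q,1)$, we have $\frac1N\log\pi(|x_1|\ge\ep)\to-I(\ep)$.
\end{lemma}

\begin{proof}
We use the rank-one spherical integral formula \cite[Theorem 6]{GM}. It applies to spectra that converge to $\mu_{sc}$ and whose extreme points converge to $\pm2$. With $d\omega$ the uniform probability measure, it gives
\[
\frac1N\log\int_{\bS^{N-2}}e^{-bN\sum_{i\ge2}\lam_i\omega_i^2}d\omega\to\mathsf F(b)=\begin{cases}b^2,&0\le b\le\frac12,\\ 2b-\frac34-\frac12\log(2b),&b\ge\frac12.\end{cases}
\]
The convergence is locally uniform, because the left side is uniformly Lipschitz in $b$.

Under the uniform measure, $x_1$ has density proportional to $(1-x_1^2)^{(N-3)/2}$. By Laplace's method, the limit in the lemma is $\sup_{[\ep^2,1)}\Phi-\sup_{[0,1)}\Phi$, where
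\[
\Phi(u)=2\be u+\tfrac12\log(1-u)+\mathsf F(\be(1-u)).
\]
Differentiation gives $\Phi'(u)=0$ for $u<q$, and $\Phi'(u)=-(1-2\be(1-u))^2/(2(1-u))$ for $u>q$. The difference of the suprema is therefore $-I(\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The density of the uniform measure with respect to $\pi$ is even in $x_1$ and at most $e^{CN}$. By Lemma \ref{lem:gap}, the law of $X_{N^6}$ is within $e^{CN-cN^2}$ of $\pi$ in total variation. In view of Lemma \ref{lem:nohit}, it suffices to prove the result for the stationary law $\P_\pi$.

Let $A_\ep=\{|x_1|\ge\ep\}$. By Lemma \ref{lem:gap}, the fraction of the time interval $[0,t]$ spent in $A_\ep$ has variance at most $CN^4\pi(A_\ep)/t$. Chebyshev's inequality gives
\[
\P_\pi(T_\ep>t)\le\frac{CN^4}{t\,\pi(A_\ep)} .
\]
By Lemma \ref{lem:ldp}, this tends to zero for $t=e^{N(I(\ep)+\de)}$.

Next let $\sqrt q<\ep'<\ep$. The process $h_1$ has bounded drift, and its quadratic variation grows at rate $O(1/N)$. So there is a constant $u>0$ such that, from any point of $A_\ep$, the dynamics stays in $A_{\ep'}$ for time $u$ with probability at least $\frac12$. The strong Markov property and stationarity give
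\[
\tfrac u2\,\P_\pi(T_\ep\le t)\le(t+u)\,\pi(A_{\ep'}).
\]
For $0<\de<I(\ep)$ and $t=e^{N(I(\ep)-\de)}$, the right side tends to zero once $\ep'$ is close enough to $\ep$.
\end{proof}

\section{The spectral edge: the role of the tail condition}\label{sec:edge}

\subsection{Main results}

The first result supplies (S3). Estimates of this kind were proved for the GOE by Landon and Sosoe \cite{LS}, and related ones for Wigner matrices under stronger moment assumptions in \cite{JKOP}. We give a direct argument whose only random matrix input is Theorem \ref{thm:LY}.

\begin{thm}\label{thm:edge}
Under \eqref{eq:LY},
\[
\frac1N\sum_{i\ge2}\frac1{\lam_i-\lam_1}=1+O_\P(N^{-1/3}),\qquad\sum_{i\ge2}\frac1{(\lam_i-\lam_1)^2}=O_\P(N^{4/3}).
\]
\end{thm}

The second result shows that gradient descent can be much faster when the tail condition fails.

\begin{thm}\label{thm:nec}
Let $\bJ$ be a normalized Wigner matrix for which \eqref{eq:LY} fails. For $\be=\infty$ and every $\ep\in(0,1)$,
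\[
\limsup_{N\to\infty}\P(T_\ep\le\log N)>0 .
\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:edge}}

We first truncate. Replace $Z_{ij}$ by $Z_{ij}\mathbf 1_{|Z_{ij}|\le\sqrt N}$, center the result, and restore unit variance off the diagonal. With probability tending to one, no entry is cut. The means are $O(N^{-3/2})$ off the diagonal and $O(N^{-1/2})$ on it, and the off-diagonal variance changes by $O(1/N)$. The matrix therefore changes by $O_\P(1/N)$ in norm.

This preserves Theorem \ref{thm:LY}. Since $\lam_2-\lam_1$ is of order $N^{-2/3}$, the two bounds of Theorem \ref{thm:edge} transfer from the truncated matrix to the original one. So we may assume
\[
|J_{jj}|\le2,\qquad\E J_{jj}^2\le C/N,\qquad\E|Z_{12}|^3\le C,\qquad\E Z_{12}^4\le C\log N .
\]

Let $\eta=N^{-2/3}$. Fix $L\ge1$, and put $z_1=2+L\eta$ and $z_2=z_1+\eta$. Constants may depend on $L$. Let $\bJ_r$ be the top left $r\times r$ minor, where $N-N^{1/3}\le r\le N$. When $z_1+\bJ_r$ is positive definite and $z\in\{z_1,z_2\}$, set
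\[
G(z)=(z+\bJ_r)^{-1},\qquad m(z)=\frac1N\Tr G(z).
\]
A superscript $(j)$ indicates that row and column $j$ are removed, and $b_j$ is the $j$th column without its diagonal entry. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\frac1{G_{jj}}=z-m^{(j)}-\xi_j,\qquad\xi_j=b_j^TG^{(j)}b_j-m^{(j)}-J_{jj},
\end{equation}
and
\begin{equation}\label{eq:trace}
\Tr G-\Tr G^{(j)}=G_{jj}\big(1+b_j^T(G^{(j)})^2b_j\big)=\frac{(G^2)_{jj}}{G_{jj}} .
\end{equation}
By positivity, $1/G_{jj}\le z+J_{jj}\le5$.

Let $\varphi(x)=x+x^{-1}-2=(x-1)^2/x$. Summing \eqref{eq:schur} over $j$ and using \eqref{eq:trace}, we get the basic inequality
\begin{equation}\label{eq:basic}
\frac1N\sum_{j\le r}\varphi(G_{jj})\le(z-2)+\Big(1-\frac rN\Big)m+\frac5{N^2}\Tr G^2-\frac1N\sum_{j\le r}\xi_j .
\end{equation}
The left side is nonnegative, and the last term is conditionally centered. To exploit this we introduce a cutoff. Define
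\[
\chi_r=\Big(\frac32-m(z_1)-\eta\|G(z_1)\|\Big)_+,
\]
with $\chi_r=0$ if $z_1+\bJ_r$ is not positive definite. On $\{\chi_r>0\}$ put
\[
D_r=1+\frac1{N\eta}\sum_{z\in\{z_1,z_2\}}\sum_{j\le r}\varphi(G_{jj}(z)),\qquad V_r=\eta^2\Tr G(z_1)^2 .
\]

\begin{lemma}\label{lem:det}
On $\{\chi_r>0\}$, for $z\in\{z_1,z_2\}$,
\[
D_r\le C/\eta,\qquad|m(z)-1|\le C\sqrt{\eta D_r},\qquad V_r\le C\sqrt{D_r},\qquad\sum_jG_{jj}(z)^2\le CND_r .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\varphi(G_{jj})\le G_{jj}+3$ and $m\le\frac32$. Jensen's inequality gives $\varphi(Nm/r)\le C\eta D_r$. Since $Nm/r\le2$ and $N/r=1+O(\eta)$, the second bound follows.

Next, $\eta\|G(z_1)\|\le\frac32$ implies $G(z_2)\ge\frac25G(z_1)$. Hence
\[
m(z_1)-m(z_2)=\frac\eta N\Tr G(z_1)G(z_2)\ge\frac{2V_r}{5N\eta}.
\]
As $N\eta^{3/2}=1$, the third bound follows from the second. For the last one, use $G_{jj}\le3/(2\eta)$, together with $x\le4\varphi(x)$ for $x\ge2$.
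\end{proof}

\begin{lemma}\label{lem:rec}
We have $\E[\chi_N^8D_N]\le C$.
\end{lemma}

\begin{proof}
Let $A_r=\E[\chi_r^8D_r]$, and take $r\ge N-N^{1/3}+1$. Write $\chi=\chi_r$ and $\xi=\xi_r$. Primes refer to $\bJ_{r-1}$. Multiply \eqref{eq:basic} by $\chi^8/\eta$. Exchangeability, the identity $N^{-2}=\eta^3$, and Lemma \ref{lem:det} give
\begin{equation}\label{eq:rec}
A_r\le C+CA_r^{1/2}+\frac1\eta\sum_{z\in\{z_1,z_2\}}\big|\E[\chi^8\xi(z)]\big| .
\end{equation}
By interlacing, $\chi\le\chi'$. The variable $\xi(z)$ is defined on $\{\chi'>0\}$, and $\E[\chi'^8\xi(z)]=0$. Thus
\[
\big|\E[\chi^8\xi(z)]\big|\le\E\big[(\chi'^8-\chi^8)|\xi(z)|\big].
\]

Work on $\{\chi'>0\}$, and let $Q=b_r^TG'(z_1)^2b_r$. If $|\xi(z_1)|\le\frac14$, the Schur complement $z_1-m'(z_1)-\xi(z_1)$ is at least $\frac14$. Then $z_1+\bJ_r$ is positive definite. Interlacing and \eqref{eq:trace} give, at $z_1$,
\[
\|G\|-\|G'\|\le\Tr G-\Tr G'\le4(1+Q),
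\]
and so $\chi'-\chi\le8\eta(1+Q)$. If $|\xi(z_1)|>\frac14$, we use $1\le4|\xi(z_1)|$. In both cases,
\begin{equation}\label{eq:cut}
\chi'^8-\chi^8\le C\chi'^7\big(\eta(1+Q)+|\xi(z_1)|\big).
\end{equation}

Now condition on $\bJ_{r-1}$; the norms below are conditional. Write $\xi=\xi^o+\xi^d$, where $\xi^o$ is the off-diagonal part of the quadratic form $b_r^TG'b_r$. Two applications of Burkholder's inequality, together with Lemma \ref{lem:det}, give
\[
\|\xi^o\|_3\le\frac CN(\Tr G'^2)^{1/2}\le C\sqrt\eta\,D'^{1/4}.
\]
By independence,
\[
\|\xi^d\|_2^2\le\frac{C\log N}{N^2}\sum_jG_{jj}'^2+\frac CN\le\frac{C\log N}ND' .
\]
For a unit vector $u$ we have $\|u\cdot b_r\|_3^2\le C/N$ and $\|u\cdot b_r\|_4^2\le C\sqrt{\log N}/N$. Expanding $Q$ in the eigenbasis of $G'$ gives
\[
\eta\|1+Q\|_{3/2}\le C\sqrt{\eta D'},\qquad\eta\|1+Q\|_2\le C\sqrt{\eta D'\log N}.
\]
By H\"older's inequality,
\[
\E\big[(\eta(1+Q)+|\xi(z_1)|)\,|\xi(z)|\ \big|\ \bJ_{r-1}\big]\le C\eta\big(D'^{3/4}+N^{-1/6}(\log N)D'\big)\le C\eta D'^{7/8}.
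\]
The last step uses $D'^{1/8}\le CN^{1/12}$.

Combine this with \eqref{eq:rec}, \eqref{eq:cut} and Jensen's inequality. We obtain $A_r\le C(1+A_r^{1/2}+A_{r-1}^{7/8})$, and hence $A_r\le C+\frac12A_{r-1}$. Iterate $\lfloor N^{1/3}\rfloor$ times, starting from the bound $A_r\le C/\eta$. This gives $A_N\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Take $r=N$ and $z=z_1$, and let $\Omega=\{\lam_1+z_1\ge8\eta\}$. We first show that the cutoff is harmless on $\Omega$.

On $\Omega$ we have $N^{-2}\Tr G^2\le\sqrt\eta\,m$. The corresponding event $\Omega^{(j)}$ for a minor contains $\Omega$. Conditioning on the minor gives
\[
\E\Big[\mathbf 1_{\Omega^{(j)}}\frac{\xi_j^2}{1+m^{(j)}}\Big]\le C\sqrt\eta\log N .
\]
Since $m^{(j)}\le m$, it follows that $\frac1N\sum_j|\xi_j|\le o_\P(1)\sqrt{1+m}$ on $\Omega$. Then \eqref{eq:basic} and Jensen's inequality yield $\varphi(m)\le o_\P(1)(1+m)$ on $\Omega$. The ratio $\varphi(m)/(1+m)$ is bounded below for $m\ge\frac54$. Therefore $\P(\Omega\cap\{\chi_N<\frac18\})\to0$.

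By Lemmas \ref{lem:det} and \ref{lem:rec}, on $\Omega$ we now have
\begin{equation}\label{eq:res}
m(z_1)=1+O_\P(N^{-1/3}),\qquad\Tr G(z_1)^2=O_\P(N^{4/3}).
\end{equation}
By Theorem \ref{thm:LY}, for large $L$ the event
\[
8\eta\le\lam_1+z_1\le2L\eta,\qquad\lam_2-\lam_1\ge\eta/L
\]
has probability arbitrarily close to one for all large $N$. On this event, $\lam_i+z_1\le(1+2L^2)(\lam_i-\lam_1)$ for $i\ge2$. Hence $\sum_{i\ge2}(\lam_i-\lam_1)^{-2}\le C\Tr G(z_1)^2$, and
\[
\Big|\frac1N\sum_{i\ge2}\frac1{\lam_i-\lam_1}-m(z_1)\Big|\le\frac1{8N\eta}+\frac{C\eta}N\Tr G(z_1)^2 .
\]
Both claims follow from \eqref{eq:res}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

As in the necessity part of \cite{LY}, a large entry creates an outlier. We need this outlier to be isolated. For this we use Seginer's theorem \cite{Se}: a matrix with i.i.d.\ centered entries has expected norm at most a universal constant times the sum of its expected largest row norm and expected largest column norm.

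\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $p(s)=\P(|Z_{12}|\ge s)$ and $u(s)=s^4p(s)$. There are $c_0>0$ and a sequence of values $s\to\infty$ along which
\[
u(s)\ge c_0,\qquad\sup_{t\le s}u(t)\le u(s)/c_0 .
\]
This is clear if $u$ is bounded. Otherwise, take near-maximizers of $u$ on growing intervals.

Fix a small $\de\in(0,1)$ and set $N=\lfloor\sqrt{\de/p(s)}\rfloor$. Constants below do not depend on $\de$. We have $N^2p(s)\to\de$, $u(s)\le\de s^4/N^2$ and $\sqrt N\le C\de^{1/4}s$. Finite variance gives $s^2p(s)\to0$, so $s=o(N)$.

Let $Z'$ have the law of $Z_{12}$ conditioned on $|Z_{12}|<s$. The Cauchy--Schwarz inequality and integration of the tail give
\[
|\E Z'|\le2/N,\qquad\E Z'^2\le2,\qquad\E Z'^4\le Cu(s)\log s,\qquad\E Z'^8\le Cu(s)s^4 .
\]
For independent copies $Z'_{ij}$, Rosenthal's inequality yields, for large $s$,
\[
\E\max_{i\le N}\Big|\sum_{j\le N}(Z_{ij}'^2-\E Z'^2)\Big|^4\le CN\big((N\E Z'^4)^2+N\E Z'^8\big)\le C\de s^8 .
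\]
By Seginer's theorem, applied after centering, the $N\times N$ matrix of independent copies of $Z'$ has expected norm at most $C\de^{1/8}s$.

The same bound, up to a factor $4$, holds for the symmetric matrix $\mathbf Z'$ with zero diagonal and these entries. Indeed, $\mathbf Z'$ is four times the average of $P\mathbf Z'(1-P)$ over all coordinate projections $P$, and each of these is a block with i.i.d.\ entries. Choose $\de$ so small that $\P(\|\mathbf Z'\|\le s/10)\ge\frac12$ and $\sqrt N\le s/10$.

With probability tending to $\frac\de2e^{-\de/2}$, exactly one pair $i<j$ has $|Z_{ij}|\ge s$. Condition on this event and on the pair. Then $\sqrt N\bJ$ is the sum of three matrices:
\begin{itemize}
\item $Z_{ij}(e_ie_j^T+e_je_i^T)$;
\item a copy of $\mathbf Z'$ with this pair of entries deleted, whose norm is at most $2\|\mathbf Z'\|$;
\item the diagonal, whose norm is at most $\sqrt N$ with probability tending to one.
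\end{itemize}
By Weyl's inequality, $\sqrt N(\lam_2-\lam_1)\ge s-2\cdot\frac3{10}s\ge\sqrt N$ with probability bounded away from zero.

On this event, the solution of \eqref{eq:Y} with $\si=0$, which is the formula of \cite[Lemma 3.5]{Yu}, gives
\[
h_1(t)^{-2}\le1+h_1(0)^{-2}e^{-4t}.
\]
Since $h_1(0)^{-2}=O_\P(N)$, the right side tends to one in probability at $t=\log N$. This proves the theorem.
\end{proof}

\end{document}
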